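\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{parskip,fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cl}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Freq}{Freq}

\title{A Short Proof of Exact Label Recovery\\ for Mixtures of Markov Chains and MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kausik, Tan and Tewari gave an end-to-end guarantee for labeling every trajectory in a mixture of $K$ Markov chains or Markov decision processes (MDPs) on $S$ states. We prove it in about two pages. The recorded transitions are coupled with independent samples, one dimension-free bound on vector averages is applied twice, and the analysis of clustering, model estimation and classification is deterministic. The proof also needs less data: the factor $K^2S$ in the number of trajectories becomes $\log K$, and the factor $K^{3/2}$ in their length disappears. The original statement requires one correction. Its proof takes for granted a property of the set of frequent state-action pairs, and a two-state example shows that the statement is false without it. We prove the guarantee for the unchanged algorithm when this property holds, and with no added assumption when frequent pairs are selected separately for each comparison.
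\end{abstract}

\section{Introduction}

Suppose that each of many short trajectories was generated by one of $K$ unknown MDPs. Before fitting the models, one would like to know which trajectories belong together. \citet{ktt}, henceforth KTT, proposed a four-step algorithm for this task. Their main theorem says that it labels every trajectory correctly, at a trajectory length with no explicit polynomial dependence on the number of states. The proof passes through four component theorems and ten lemmas, and uses three covering arguments.

Two lines of work surround this result. The first supplies its design. Projecting onto an estimated $K$-dimensional subspace before clustering goes back to \citet{vw} for Gaussian mixtures, and was developed by \citet{kong} for linear regression and by \citet{cp} for linear dynamical systems. In those settings the norm of the noise grows with the dimension. A transition of a finite chain, however, is a standard basis vector, of norm one in any dimension. This is why discrete distributions can be learned in Euclidean norm at a rate independent of the alphabet \citep[see][]{waggoner}, and it is the main reason a short proof exists.

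The second line of work follows KTT. Their theorem is used as a black box for confounded policy evaluation by \citet{confound} and for continuous-time chains by \citet{st}. The closest later analysis is that of \citet{lee}, who obtain near-optimal error rates for a different algorithm, combining a spectral embedding with likelihood refinement, when every state has positive stationary mass. \citet{khalifa} proves exact recovery from edit distances under a different separation condition. We know of no other proof of KTT's guarantee itself. This leads to our question.

\textit{How little probability theory is needed to show that the four-step algorithm recovers every label?}

\subsection{Summary of Contributions}

One coupling and one concentration inequality suffice.

\begin{thm*}[Informal]
With the frequent pairs selected as in Section~\ref{sec:test}, KTT's algorithm recovers all labels from $\widetilde O(f_{min}^{-2}\Delta^{-4})$ trajectories of length $\widetilde O(t_{mix}\alpha^{-3}\Delta^{-3})$. Here $f_{min}$ is the smallest mixture weight and $\alpha,\Delta$ measure the separation between models.
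\end{thm*}

\begin{itemize}
\item The proof covers all four steps, with KTT's estimators, block sizes and parameter ranges. It uses none of their lemmas. The only outside facts are geometric decay beyond the mixing time, McDiarmid's inequality and Weyl's inequality, each stated where it is needed.
\item KTT's conditions on the number and length of trajectories imply ours (Remark~\ref{rem:compare}).
\item We show that the theorem is false if its rule for selecting frequent pairs is taken literally (Proposition~\ref{prop:counter}), and give a one-line repair.
\end{itemize}

\section{Background and Problem Setup}

There are $S$ states, $A$ actions and $K\ge2$ models. Markov chains are the case $A=1$. Write $x=(s,a)$ for a state-action pair and $p_k(x)=\prob_k(\cdot\mid s,a)\in\Real^S$ for its next-state distribution in model $k$.

We observe $N$ independent trajectories. Trajectory $n$ has a hidden label $k_n$, equal to $k$ with probability $f_k\ge f_{min}>0$. It consists of $T$ transitions $(x_t,s_{t+1})$, $1\le t\le T$, generated by the initial distribution, policy and transition kernel of that label. The two assumptions are those of KTT.

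\begin{assumption}[Mixing]\label{as:mix}
Under label $k$, the Markov chain $(x_t)$ has a stationary distribution $d_k$. From any starting pair, its law after $t_{mix}\ge1$ steps is within $1/4$ of $d_k$ in total variation.
\end{assumption}

It follows that the law after $t$ steps is within $2^{-\lfloor t/t_{mix}\rfloor}$ of $d_k$ \citep[Section~4.5]{lp}.

\begin{assumption}[Model Separation]\label{as:sep}
There are $\alpha,\Delta>0$ such that any two labels $k\ne l$ have a \emph{separating pair}: a pair $x$ with $d_k(x),d_l(x)\ge\alpha$ and $\|p_k(x)-p_l(x)\|\ge\Delta$.
\end{assumption}

Vector norms are Euclidean, so $\alpha\le1$ and $\Delta\le\sqrt2$. We read $\log z$ as $\max\{1,\ln z\}$, so that factors such as $\log(1/\Delta)$ cannot vanish.

\section{Algorithm}\label{sec:alg}

This section restates KTT's algorithm with $\lambda=1$, the setting of their theorem, in which only transition probabilities enter the distances.

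\subsection{Setup and Notation}

The trajectories are divided in advance into sets $\N_{sub}$ and $\N_{clust}$, of sizes $N_{sub}+N_{clust}=N$. As in KTT's analysis, let $G=\lfloor(T/t_{mix})^{2/3}\rfloor$. Trajectory $n$ provides three \emph{windows} of $G$ recorded transitions each.
\begin{itemize}
\item For $W_{n,1}$ and $W_{n,2}$, cut the second and the fourth quarter of the trajectory, respectively, into $G$ equal blocks and keep the first transition of each block.
\item For $W_{n,0}$, cut the whole trajectory into $G$ equal blocks and keep the last transition of each.
\end{itemize}
We need only one feature of this schedule. With $b=\lfloor T/(4G)\rfloor$, the times recorded in windows $1$ and $2$ together start no earlier than $b$ and are at least $b$ apart. The same is true of window $0$.

For a nonempty multiset $W$ of transitions, let $\hat d_W(x)$ be the fraction that start at $x$. Let $\hat q_W(x)\in\Real^S$ list the fractions equal to $(x,s')$ as $s'$ varies. The estimated next-state distribution is $\hat p_W(x)=\hat q_W(x)/\hat d_W(x)$, taken to be $0$ if $\hat d_W(x)=0$. We abbreviate $\hat p_{W_{n,i}}$ to $\hat p_{n,i}$.

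\subsection{Subspace Estimation}

For each $x$, let $\Pi_x$ be the orthogonal projector onto $K$ leading eigenvectors of
\[
\hat M_x=\frac1{N_{sub}}\sum_{n\in\N_{sub}}\frac{\hat p_{n,1}(x)\hat p_{n,2}(x)^T+\hat p_{n,2}(x)\hat p_{n,1}(x)^T}{2}.
\]
Ties are broken arbitrarily, and the projector is the identity if $K\ge S$. This is KTT's $\mathbf V_{s,a}\mathbf V_{s,a}^T$, since their matrix is a positive multiple of $\hat M_x$. They set $\Pi_x=0$ when $\hat M_x=0$, which our proof also allows.

\subsection{Clustering}

A \emph{comparison} takes two pairs of multisets $U=(U_1,U_2)$ and $V=(V_1,V_2)$ and a \emph{test set} $F$ of state-action pairs. It returns
\begin{equation}\label{eq:dist}
\dist(U,V)=\max_{x\in F}\Big\langle \Pi_x\big(\hat p_{U_1}(x)-\hat p_{V_1}(x)\big),\ \Pi_x\big(\hat p_{U_2}(x)-\hat p_{V_2}(x)\big)\Big\rangle,
\end{equation}
where an empty maximum is $0$. Trajectory $n$ is represented by $(W_{n,1},W_{n,2})$. Two trajectories in $\N_{clust}$ are joined by an edge when their distance is at most $\tau$, and spectral clustering of this graph gives clusters $\Cl_1,\dots,\Cl_K$. Any routine that returns the components of a disjoint union of $K$ cliques would serve equally well.

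\subsection{Model Estimation and Classification}

Let $B_k$ be the multiset union of the windows $W_{n,0}$ over $n\in\Cl_k$. The estimate of model $k$ is $\hat p_{B_k}$. Let $\hat f_{k,x}$ be the share of $\Cl_k$ among the trajectories of $\N_{clust}$ in which $x$ is observed, or $0$ if there are none. Let $\tilde\Pi_x$ project onto $K$ leading eigenvectors of
\[
\tilde M_x=\sum_{k=1}^K\hat f_{k,x}\,\hat p_{B_k}(x)\hat p_{B_k}(x)^T.
\]
Each $n\in\N_{sub}$ receives the label $k$ that minimizes $\dist\big((W_{n,1},W_{n,2}),(B_k,B_k)\big)$, computed with $\tilde\Pi_x$ in place of $\Pi_x$.

\subsection{Choosing the Test Set}\label{sec:test}

KTT take $F=\Freq_\beta$, the set of pairs whose frequency in the pooled observations exceeds $\beta$. (Their classification pseudocode does not restrict the maximum, but its analysis restricts it to $\Freq_\beta$.) Call a test set \emph{valid} for a comparison between data with labels $k$ and $l$ if
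\begin{enumerate}
\item[(i)] $d_k(x),d_l(x)\ge\alpha/8$ for every $x\in F$, and
\item[(ii)] when $k\ne l$, the set $F$ contains a separating pair for $k,l$.
\end{enumerate}
The proofs of KTT's Theorems 3 and 5 treat $\Freq_\beta$ as valid. They apply a bound proved for pairs of stationary mass at least $\alpha/3$ to all of its members, and they assert (ii). The assumptions do not imply this, and the conclusion can fail.

\begin{prop}\label{prop:counter}
There is a mixture satisfying Assumptions~\ref{as:mix} and~\ref{as:sep} with the following property. For any $\alpha/3\le\beta<\alpha$ and $\Delta^2/4\le\tau\le\Delta^2/2$, clustering with $F=\Freq_\beta$ is exact with probability at most $1/10$ once $N_{clust}$ and $T/\log^3N$ are large enough.
\end{prop}

The repair is to measure frequencies in the data being compared. The \emph{local test set} of a comparison is
\begin{equation}\label{eq:local}
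F=\big\{x:\ \hat d_W(x)>\beta/2\ \text{ for each } W\in\{U_1,U_2,V_1,V_2\}\big\}.
\end{equation}
We halve $\beta$ because KTT allow it to be arbitrarily close to $\alpha$, which would leave no room for sampling error.

\section{Analysis}

\begin{thm}[End-to-End Guarantee]\label{thm:main}
There is a universal constant $C$ for which the following holds under Assumptions~\ref{as:mix} and~\ref{as:sep}. Let $0<\delta<1$, $\alpha/3\le\beta<\alpha$ and $\Delta^2/4\le\tau\le\Delta^2/2$. Suppose that
\begin{gather}
N_{sub}\ge C\,\frac{\log(K/(\alpha\delta))}{f_{min}^2\Delta^4},\qquad
N_{clust}\ge C\,\frac{\log(K/\delta)}{f_{min}},\label{eq:N}\\
T\ge C\,t_{mix}\,\frac{\log^3(N/\delta)}{\alpha^3\Delta^3}.\label{eq:T}
\end{gather}
Then, on an event of probability at least $1-\delta$, the algorithm recovers all labels in $\N_{sub}\cup\N_{clust}$, up to a common permutation, in both of the following cases.
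\begin{enumerate}
\item[(a)] It uses the local test sets~\eqref{eq:local}.
\item[(b)] It uses any valid test sets, possibly depending on the data. This includes KTT's unchanged algorithm whenever $\Freq_\beta$ is valid.
\end{enumerate}
\end{thm}

\begin{proof}
Some label is absent from $\N_{clust}$ with probability at most $Ke^{-f_{min}N_{clust}}\le\delta/3$. The conclusions of Theorems~\ref{thm:window} and~\ref{thm:sub} below each fail with probability at most $\delta/3$. Outside these three events, Theorem~\ref{thm:det} applies.
\end{proof}

\begin{remark}\label{rem:compare}
\textbf{Does this cover KTT's sample sizes?}
Their Theorem 1 assumes
\[
N_{sub},N_{clust}=\Omega\!\left(\frac{K^2S\log(1/\delta)}{f_{min}^2\alpha^3\Delta^8}\right),\qquad
T=\Omega\!\left(K^{3/2}t_{mix}\frac{\log^4(N/\delta)\log^3(1/\Delta)\log^4(1/\alpha)}{\alpha^3\Delta^6}\right).
\]
These imply \eqref{eq:N} and \eqref{eq:T}, because $\alpha,f_{min}\le1$, $\Delta\le\sqrt2$ and $\log(K/(\alpha\delta))\le(K/\alpha)\log(1/\delta)$.
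\end{remark}

\subsection{Techniques and Proofs}

The tools are standard. The coupling in Lemma~\ref{lem:couple} is the Markov case of the blocking method of \citet{yu}, which KTT brought to this problem. The bound on vector averages in Lemma~\ref{lem:mean} is familiar from kernel methods \citep[Chapter~4]{stc}. The eigenvalue step in Theorem~\ref{thm:sub} is a version of the gap-free arguments of \citet{kong} and \citet{cp}.

The savings come from four choices.
\begin{enumerate}
\item We couple the recorded data before taking expectations, so no estimator needs its own mixing-error calculation.
\item We bound Euclidean and Frobenius norms directly, which removes the covering arguments and the dependence on $S$.
\item We control numerators and denominators before dividing, which removes the conditional concentration inequality for random visit counts.
\item Our notion of accuracy survives pooling, and $\tilde M_x$ has rank at most $K$. Model estimation and classification therefore need no probabilistic or perturbation analysis of their own.
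\end{enumerate}
The complete proofs are in Appendices~\ref{app:window}--\ref{app:det}. Throughout, $C$ is a sufficiently large universal constant and
\[
\eta=\Delta/16,\qquad \epsilon=\alpha\eta/16<\alpha/100.
\]

\subsection{Window Estimates}

Call a multiset $W$ of transitions \emph{$k$-accurate} if, for every pair $x$,
\begin{equation}\label{eq:acc}
|\hat d_W(x)-d_k(x)|\le\epsilon\qquad\text{and}\qquad\|\hat q_W(x)-d_k(x)p_k(x)\|\le\epsilon.
\end{equation}

\begin{thm}[Window Guarantee]\label{thm:window}
Under \eqref{eq:T}, with probability at least $1-\delta/3$, every window $W_{n,i}$ is $k_n$-accurate.
\end{thm}

\subsection{Subspace Estimation}

Call a family of orthogonal projectors $(\Pi_x)$ \emph{faithful} if $\|(I-\Pi_x)p_k(x)\|\le\eta$ for all $k,x$ with $d_k(x)\ge\alpha$.

\begin{thm}[Subspace Guarantee]\label{thm:sub}
Under \eqref{eq:N} and \eqref{eq:T}, with probability at least $1-\delta/3$, the estimated projectors $(\Pi_x)$ are faithful.
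\end{thm}

\begin{remark}
\textbf{Why is window accuracy not enough here?}
A label that rarely visits $x$ contributes very noisy estimates to $\hat M_x$. Their contribution still has a mean of rank at most one, so averaging over trajectories controls it.
\end{remark}

\subsection{Clustering, Model Estimation and Classification}

The last statement is deterministic.

\begin{thm}[Exact Recovery Guarantee]\label{thm:det}
Suppose that every window $W_{n,i}$ is $k_n$-accurate, that $(\Pi_x)$ is faithful, and that every label occurs in $\N_{clust}$. Let $\beta,\tau$ be as in Theorem~\ref{thm:main}. Then the algorithm recovers all labels up to a common permutation, with local test sets or with any valid test sets.
\end{thm}

\section{Practical Considerations}

\textbf{Skipping the projection:} Identity projectors are faithful. By Theorem~\ref{thm:window} and Lemma~\ref{lem:compare}, thresholding~\eqref{eq:dist} with $\Pi_x=I$ and local test sets therefore clusters all $N$ trajectories exactly, with probability at least $1-\delta$, under \eqref{eq:T} alone. Taking connected components requires neither a lower bound on $N$ nor knowledge of $K$.

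\textbf{Picking $G$:} We kept KTT's value in order to analyze their algorithm. The proofs need only $G\ge9\epsilon^{-2}\log(36N/\delta)$ and $2NG\,2^{-\lfloor(b-1)/t_{mix}\rfloor}\le\delta/12$. With the smallest $G$ satisfying the first condition, a length of order $t_{mix}(\alpha\Delta)^{-2}\log^2(N/(\alpha\Delta\delta))$ is enough.

\section{Discussion}

At the lengths KTT consider, each trajectory already determines its frequently visited transition rows to within a small fraction of $\Delta$. The remaining steps only have to preserve this information. In particular, exact recovery does not rely on their finer rate for model estimation or on their guarantee for the optional EM refinement, and we have not reproved those results.

\subsection{Future Work}

\textbf{Using every transition:} Like KTT's proofs, ours concerns the estimators that keep one transition per block. An equally short analysis of the estimators that keep all transitions would be useful, and might improve the dependence on $\alpha$, $\Delta$ and $t_{mix}$.

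\newpage
\appendix

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

In the \emph{ideal model}, the labels are drawn as before. Given the labels, all recorded transitions are independent, and those of a trajectory with label $k$ have law $q_k(x,s')=d_k(x)\prob_k(s'\mid x)$.

\begin{lemma}\label{lem:couple}
Under \eqref{eq:T}, the joint law of the labels and all windows $W_{n,1},W_{n,2}$ is within $\delta/12$ in total variation of its law in the ideal model. The same holds for the labels and all windows $W_{n,0}$.
\end{lemma}

\begin{proof}
Fix the labels and list the transitions in question, trajectory by trajectory and in time order. There are at most $2NG$ of them. Consider one recorded at time $t$ in a trajectory with label $k$. Let $t'$ be the previous listed time in that trajectory, or $0$ if there is none. The earlier entries of the list are determined by other trajectories and by $x_1,\dots,x_{t'+1}$, and $x_t$ comes at least $b-1$ steps after $x_{t'+1}$. So, given the earlier entries, the law of $(x_t,s_{t+1})$ is within $\rho=2^{-\lfloor(b-1)/t_{mix}\rfloor}$ of $q_k$.

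Couple each entry in turn with a draw from its $q_k$, so that they differ with probability at most $\rho$. The conditional law of each draw does not depend on the past, so the draws are independent. The two lists differ with probability at most $2NG\rho$.

Put $h=(T/t_{mix})^{1/3}$. Then $G\le h^2$ and $b\ge t_{mix}h/4-1$, so $\rho\le2^{3-h/4}$. By \eqref{eq:T}, $h\ge C^{1/3}\log(N/\delta)/\sqrt2$. Hence $2NG\rho\le16Nh^22^{-h/4}\le\delta/12$ for large $C$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $Z_1,\dots,Z_m$ be i.i.d.\ vectors of norm at most $1$ in a Euclidean space, and let $r,\delta'>0$. If $m\ge9r^{-2}\log(1/\delta')$, then $\|\frac1m\sum_jZ_j-\E Z_1\|\le r$ with probability at least $1-\delta'$.
\end{lemma}

\begin{proof}
Call this norm $g$. By independence $\E g^2=\E\|Z_1-\E Z_1\|^2/m\le1/m$, so $\E g\le r/3$. The inequality of \citet{mcd} says that if changing one of $m$ independent arguments moves a function by at most $c$, then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(mc^2))$. Taking $c=2/m$ and $t=2r/3$ gives $\prob(g>r)\le\exp(-2mr^2/9)\le\delta'$.
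\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Since $\epsilon=\alpha\Delta/256$, condition \eqref{eq:T} gives
\begin{equation}\label{eq:G}
G\ge\frac{C^{2/3}\log^2(N/\delta)}{2\alpha^2\Delta^2}\ge9\epsilon^{-2}\log(36N/\delta).
\end{equation}
Work in the ideal model and fix the labels. For a window $W$ with label $k$, the vectors $(\hat d_W(x))_x\in\Real^{SA}$ and $(\hat q_W(x))_x\in\Real^{SA\times S}$ are averages of $G$ i.i.d.\ standard basis vectors, with means $d_k$ and $q_k$. By Lemma~\ref{lem:mean}, each is farther than $\epsilon$ from its mean with probability at most $\delta/(36N)$. If neither is, then \eqref{eq:acc} holds for all $x$ at once.

These $6N$ failure probabilities sum to at most $\delta/6$. Returning to the true model by Lemma~\ref{lem:couple} adds $\delta/12$ for windows $1$ and $2$, and $\delta/12$ for window $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

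\begin{proof}
Work in the ideal model and fix $x$. Given the label $k$ and the positions in a window at which $x$ occurs, the corresponding next states have law $p_k(x)$. Therefore
\[
\E[\hat p_{n,i}(x)\mid k_n=k]=\theta_k\,p_k(x),\qquad\text{where }\theta_k=1-(1-d_k(x))^G.
\]
The two windows are independent given the label. So $\hat M_x$ is an average of $N_{sub}$ i.i.d.\ matrices of Frobenius norm at most $1$, with mean
\[
M_x=\sum_{k=1}^Kf_k\theta_k^2\,p_k(x)p_k(x)^T.
\]
Put $\gamma=f_{min}\eta^2/4$. At most $K/\alpha$ pairs $x$ have $d_k(x)\ge\alpha$ for some $k$. Apply Lemma~\ref{lem:mean} to each of them with $r=\gamma$ and $\delta'=\alpha\delta/(6K)$, as \eqref{eq:N} permits. By Lemma~\ref{lem:couple}, with probability at least $1-\delta/6-\delta/12$ in the true model, all these pairs satisfy
\[
\|\hat M_x-M_x\|_{op}\le\|\hat M_x-M_x\|_F\le\gamma.
\]

On this event, take $k,x$ with $d_k(x)\ge\alpha$ and let $v=(I-\Pi_x)p_k(x)$. Weyl's inequality says that the $j$th largest eigenvalues of two symmetric matrices differ by at most the operator norm of their difference. As $M_x$ is positive semidefinite of rank at most $K$, all but at most $K$ eigenvalues of $\hat M_x$ lie in $[-\gamma,\gamma]$. Hence $v^T\hat M_xv\le\gamma\|v\|^2$. This holds whether eigenvalues are ranked by value or by magnitude, and it is trivial if $\hat M_x=0$. Since $v^Tp_k(x)=\|v\|^2$,
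\[
f_k\theta_k^2\|v\|^4\le v^TM_xv\le2\gamma\|v\|^2.
\]
By \eqref{eq:G}, $G\alpha\ge2$, so $\theta_k^2\ge(1-e^{-2})^2\ge1/2$. Thus $\|v\|^2\le4\gamma/f_{min}=\eta^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

One lemma handles both clustering and classification.

\begin{lemma}\label{lem:compare}
Let $U_1,U_2$ be $k$-accurate and $V_1,V_2$ be $l$-accurate, and let $\alpha/3\le\beta<\alpha$. Then the local test set is valid. For any valid test set and any faithful projectors,
\[
\dist(U,V)<\Delta^2/4\ \text{ if }k=l,\qquad \dist(U,V)>\Delta^2/2\ \text{ if }k\ne l.
\]
\end{lemma}

\begin{proof}
A member of the local test set has $d_k(x),d_l(x)>\alpha/6-\epsilon>\alpha/8$. A separating pair has empirical frequency at least $\alpha-\epsilon>\beta/2$ in all four multisets. So the local test set is valid.

If $W$ is $k$-accurate, then $\hat q_W=\hat d_W\hat p_W$ and $\|\hat p_W(x)\|\le1$ give
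\[
d_k(x)\,\|\hat p_W(x)-p_k(x)\|=\big\|\big(d_k(x)-\hat d_W(x)\big)\hat p_W(x)+\hat q_W(x)-d_k(x)p_k(x)\big\|\le2\epsilon.
\]
Consequently
\begin{equation}\label{eq:row}
\|\hat p_W(x)-p_k(x)\|\le\eta\qquad\text{whenever }d_k(x)\ge\alpha/8.
\end{equation}
Now take $x$ in a valid test set, and let $u_1,u_2$ be the two vectors in the inner product~\eqref{eq:dist}. By \eqref{eq:row}, both are within $2\eta$ of $u=\Pi_x(p_k(x)-p_l(x))$.

If $k=l$, then $u=0$, and $\langle u_1,u_2\rangle\le4\eta^2<\Delta^2/4$ for every such $x$. If $k\ne l$, choose $x$ to be a separating pair. Faithfulness gives $\|u\|\ge\Delta-2\eta=14\eta$, so
\[
\langle u_1,u_2\rangle=\Big\|\frac{u_1+u_2}2\Big\|^2-\Big\|\frac{u_1-u_2}2\Big\|^2\ge(12\eta)^2-(2\eta)^2>128\eta^2=\Delta^2/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
\textbf{Clustering.} By Lemma~\ref{lem:compare}, two trajectories in $\N_{clust}$ are joined exactly when they share a label. The graph is a disjoint union of $K$ cliques, so after renaming, $\Cl_k=\{n\in\N_{clust}:k_n=k\}$.

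\textbf{Model estimation.} The frequencies $\hat d_{B_k}$ and $\hat q_{B_k}$ are averages of those of $k$-accurate windows. The conditions \eqref{eq:acc} are convex, so $B_k$ is $k$-accurate.

\textbf{Classification.} Suppose $d_k(x)\ge\alpha$. Every window with label $k$ then contains $x$, so $\hat f_{k,x}>0$ and $\hat p_{B_k}(x)$ lies in the range of $\tilde M_x$. This matrix is positive semidefinite of rank at most $K$, so $\tilde\Pi_x$ fixes its range. By \eqref{eq:row},
\[
\|(I-\tilde\Pi_x)p_k(x)\|=\big\|(I-\tilde\Pi_x)\big(p_k(x)-\hat p_{B_k}(x)\big)\big\|\le\eta.
\]
Thus $(\tilde\Pi_x)$ is faithful. By Lemma~\ref{lem:compare} again, each $n\in\N_{sub}$ is at distance less than $\Delta^2/4$ from $(B_{k_n},B_{k_n})$ and more than $\Delta^2/2$ from every other $(B_k,B_k)$. It therefore receives the label $k_n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

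This example is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}
Take one action, states $\{0,1\}$, and the following three irreducible aperiodic chains.
\[
\begin{array}{c|cccc}
k&f_k&\prob_k(1\mid0)&\prob_k(1\mid1)&d_k(1)\\\hline
1&1/10&1/2&0&1/3\\
2&1/10&1/2&1/2&1/2\\
3&4/5&1/100&1/100&1/100
\end{array}
\]
Assumption~\ref{as:sep} holds with $\alpha=1/3$ and $\Delta=1/2$: state $1$ separates labels $1$ and $2$, and state $0$ separates each of them from label $3$.

Apply Theorem~\ref{thm:window} with $\delta=1/10$, so that all windows are accurate with probability at least $29/30$. On that event, the pooled frequency of state $1$ is within $\epsilon<0.001$ of the average of $d_{k_n}(1)$ over the pool, which may be $\N_{clust}$ or the whole dataset. As $N_{clust}\to\infty$, this average converges in probability to $\sum_kf_kd_k(1)<0.092$. But $1/9\le\beta<1/3$. So, with probability at least $29/30-o(1)$, all windows are accurate and $\Freq_\beta=\{0\}$.

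In that case $\Pi_0=I$, since $K\ge S$ and every window contains state $0$. Labels $1$ and $2$ have the same row at state $0$. The computation in Lemma~\ref{lem:compare} then shows that the graph consists of two disjoint cliques, $J=\{n\in\N_{clust}:k_n\ne3\}$ and its complement. Given $J$, the labels in $J$ are independent and uniform on $\{1,2\}$. Any routine applied to the two-clique graph therefore finds their partition with probability at most $2^{1-|J|}$. The probability of exact clustering is at most $1/30+o(1)+\E\,2^{1-|J|}=1/30+o(1)$.
\end{proof}

\end{document}
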